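# An Elementary Proof of Strong Duality for the Li–Elia Upper Bounds on Gaussian Feedback Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Elia bound the feedback capacity of a stationary Gaussian channel by keeping finitely many of the causality constraints on the feedback filter. The resulting problem is infinite dimensional and non-convex. For a positive, rational, non-flat noise spectrum and positive power, their main theorem computes its Lagrangian dual, shows that the duality gap is zero, and recovers the optimal filter from the dual solution. We give a short, self-contained proof. One completion of squares yields both forms of the dual, single-tap filters show that the dual optimum is attained, and one perturbation of that optimum shows that the associated filter is feasible. No duality theorem or weak compactness is used. The proof also shows that the optimal filter is unique and bounded, and it covers every positive continuous spectrum whose level sets have measure zero.

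## I. Introduction

A transmitter with noiseless feedback and average power budget $P>0$ communicates over the channel

$$Y_i=U_i+W_i,\qquad i=1,2,\dots,$$

where $W$ is stationary Gaussian noise with power spectral density $S_w(\theta)$. Logarithms are natural, and we write $\langle u\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}u(\theta)\,d\theta$.

**Assumption 1.** $S_w$ is continuous and positive on $[-\pi,\pi]$, and each level set $\{\theta:S_w(\theta)=\kappa\}$ has measure zero.

This includes the setting of Li and Elia [1], [2], where $S_w=|\mathbb H(e^{i\theta})|^2$ is positive and non-flat and $\mathbb H$ is stable and rational. In that case $S_w-\kappa$ is a nonzero rational function of $e^{i\theta}$, so it has finitely many zeros.

The feedback capacity $C_{fb}$ is the supremum of $\langle\log|1+Q|\rangle$ over strictly causal filters $Q$ with $\langle S_w|Q|^2\rangle\le P$ [3], [4]. Strict causality amounts to infinitely many linear constraints on $Q$. Keeping the first $h+1$ of them gives an upper bound $C_{fb}(h)$. The main result of Li and Elia ([1, Theorem 2], [2, Theorem 3]) reduces this bound to a convex problem in $h+2$ real variables.

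In this paper we prove all three parts of that theorem. The customary route to such a result is to relax $|1+Q|^2$ to a free function, establish existence and multipliers for the relaxed problem in function space, and then show that the relaxation is tight. None of these steps is needed here. Our tools are the inequality $\log t\le t-1$, bounded convergence, and minimization over a compact subset of $\mathbb R^{h+2}$. The convergence $C_{fb}(h)\to C_{fb}$ is a separate statement in [1], [2], which we neither use nor reprove.

### A. Related Work

In information theory, the subject developed from the Schalkwijk–Kailath scheme [5], through the $n$-block formula of Cover and Pombra [6], to Kim's variational formula [3]. Derpich and Østergaard [7] found a gap in Kim's reduction to a filter alone. It was closed by Fay and Sabag [8] for rational spectra, and by Su, Xu and Han [4] under the Paley–Wiener condition. For the problem with all causality constraints, existence and uniqueness of the optimizer are studied in [3], [4], [9]. There, existence comes from a compactness argument in function space for a relaxed problem.

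On the control side, Elia [10] related feedback coding to stabilization, and [11], [12] gave convex programs for the capacity with state-space noise. The theorem treated here is stated without proof in [1], proved in the appendix of [2], and applied to secrecy capacity in [13]. Its formulas are due to Li and Elia, as is the observation that the function $\nu$ below vanishes only on a null set. We have not had access to the appendix of [2], so we make no line-by-line comparison with it.

The optimization ideas are classical. Everett [14] observed that a maximizer of the Lagrangian which meets the constraints with equality is optimal, without any convexity. Byrnes, Gusev and Lindquist [15] solve spectral moment problems by showing that a finite dimensional dual has an interior minimum, where stationarity gives the constraints. We follow that plan. Our perturbation step is a special case of Danskin's envelope argument [16], proved directly. The tangent bound on the logarithm is a standard source of dual bounds for this channel; see [3]. Our contribution is to show that these ideas apply to the non-convex problem as it stands and give the entire theorem.

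## II. Upper Bounds on Capacity

### A. The primal problem and its Lagrangian

Fix an integer $h\ge0$. For a complex function $Q=a+ib\in\mathcal L_2[-\pi,\pi]$, put

$$R(Q)=\langle\log|1+Q|\rangle\in[-\infty,\infty),\qquad c_n(Q)=\operatorname{Re}\langle Qe^{-in\theta}\rangle=\langle a\cos n\theta+b\sin n\theta\rangle .$$

The upper bound is

$$C_{fb}(h)=\sup\big\{R(Q):\ \langle S_w|Q|^2\rangle\le P,\ \ c_0(Q)=\dots=c_h(Q)=0\big\}.\tag{1}$$

Collect the multipliers and the constraint residuals in two vectors of $\mathbb R^{h+2}$,

$$x=(\lambda,\eta_0,\eta_1,\dots,\eta_h),\qquad c(Q)=\big(P-\langle S_w|Q|^2\rangle,\ c_0(Q),\dots,c_h(Q)\big).$$

We always take $\lambda\ge0$, and a prime denotes transposition. The Lagrangian and the dual function are

$$L(Q,x)=R(Q)+x'c(Q),\qquad G(x)=\sup_{Q\in\mathcal L_2}L(Q,x).$$

The Lagrangian dual of (1) is the problem $\mu_h=\inf_xG(x)$.

### B. The duality theorem

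With each $x$ associate the following functions of $\theta$:

$$s=2\lambda S_w,\qquad f=s+\sum_{n=0}^h\eta_ne^{in\theta},\qquad r=|f|,\qquad \nu_x=\frac{-r^2+\sqrt{r^4+4sr^2}}2 .\tag{2}$$

In the notation of [1], where $\eta=[\eta_1,\dots,\eta_h]'$, $A=[\cos\theta,\dots,\cos h\theta]'$ and $B=[\sin\theta,\dots,\sin h\theta]'$, we have $f=(2\lambda S_w+\eta'A+\eta_0)+i\,\eta'B$.

Let $\mathcal C_+$ be the set of nonnegative continuous functions on $[-\pi,\pi]$. This is the class in the original theorem, since Li and Elia use $C^\infty_{[-\pi,\pi]}$ to mean the bounded continuous functions [2, Section I]. For $\nu\in\mathcal C_+$ define

$$\tilde g(x,\nu)=\Big\langle\frac12\log(s-\nu)-\frac{r^2}{2\nu}+\lambda S_w\Big\rangle-\lambda P+\eta_0+\frac12,\qquad g(x)=\tilde g(x,\nu_x).\tag{3}$$

As usual, $\tilde g=-\infty$ outside its natural domain, that is, unless $0<\nu<s$ a.e. In particular, $g=\tilde g=-\infty$ when $\lambda=0$.

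**Theorem 1** (*main result*; Li and Elia in the rational case). Let Assumption 1 hold, and let $P>0$ and $h\ge0$.

a) The dual function is $G=-g$, and the dual optimum is attained:

$$\mu_h=-\max_x g(x).\tag{4}$$

Every maximizer has $\lambda>0$.

b) Problem (4) is equivalent to the convex problem

$$\mu_h=-\max_{x,\ \nu\in\mathcal C_+}\tilde g(x,\nu),\tag{5}$$

whose solutions are exactly the pairs $(x,\nu_x)$ with $x$ a solution of (4).

c) $C_{fb}(h)=\mu_h$. For any solution $x$ of (4), the supremum in (1) is attained by $Q=a+ib$ with

$$a=\frac{2\lambda S_w+\eta'A+\eta_0}{\nu_x}-1,\qquad b=\frac{\eta'B}{\nu_x}\qquad\text{a.e.}\tag{6}$$

Up to null sets, this is the only optimal filter. It is bounded and has power exactly $P$.

## III. Proof of the Main Result

### A. The candidate filter

For any $x$ with $\lambda>0$, let $Q_x=f/\nu_x-1$ be the filter in (6). The next lemma is the only place where the level sets of $S_w$ enter.

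**Lemma 1.** If $\lambda>0$, then $r>0$ and $0<\nu_x<s$ a.e., and $Q_x$ is bounded. The map $x\mapsto c(Q_x)$ is continuous on $\{\lambda>0\}$.

*Proof.* If $\eta\ne0$, then $\operatorname{Im}f=\eta'B$ is a nonzero trigonometric polynomial. If $\eta=0$, the zero set of $f$ is a level set of $S_w$. In both cases $r>0$ a.e.

Where $r>0$, the number $\nu_x$ is the unique positive root of

$$\nu^2=r^2(s-\nu),\tag{7}$$

so $0<\nu_x<s$. Dividing (7) by $\nu^2$ shows that $\rho=|1+Q_x|=r/\nu_x$ satisfies $s\rho^2=1+r\rho$. Hence $\rho\le\max\{1,(1+r)/s\}$, so $Q_x$ is bounded, locally uniformly in $x$.

By (2), $Q_y(\theta)\to Q_x(\theta)$ as $y\to x$ at every $\theta$ with $\nu_x(\theta)>0$. Bounded convergence gives $c(Q_y)\to c(Q_x)$. ∎

### B. Completing the square

**Lemma 2.** If $\lambda>0$, then

$$L(Q,x)+\tilde g(x,\nu)\le0\qquad\text{for all }Q\in\mathcal L_2,\ \nu\in\mathcal C_+,$$

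with equality if and only if $Q=Q_x$ and $\nu=\nu_x$ a.e.

*Proof.* We may assume $0<\nu<s$ a.e., since otherwise $\tilde g=-\infty$ and $\nu\neq\nu_x$. In terms of $Z=1+Q$,

$$L(Q,x)=\Big\langle\log|Z|-\frac s2|Z|^2+\operatorname{Re}(\bar fZ)-\lambda S_w\Big\rangle+\lambda P-\eta_0 .$$

This integrand and the one in (3) have integrable positive parts, so they may be added. With $t=(s-\nu)|Z|^2$, the result is

$$L(Q,x)+\tilde g(x,\nu)=-\frac12\Big\langle\,(t-1-\log t)+\frac{|\nu Z-f|^2}{\nu}\Big\rangle .\tag{8}$$

Both terms inside the brackets are nonnegative. They vanish together exactly when $Z=f/\nu$ and $t=1$. Given $Z=f/\nu$, the condition $t=1$ is (7), which says $\nu=\nu_x$. ∎

Taking first $\nu=\nu_x$ and then $Q=Q_x$ in Lemma 2, we obtain, for $\lambda>0$,

$$G(x)=L(Q_x,x)=-g(x)=-\max_{\nu\in\mathcal C_+}\tilde g(x,\nu)\in\mathbb R.\tag{9}$$

Moreover, $Q_x$ is the only maximizer of $L(\cdot,x)$, and $\nu_x$ is the only maximizer of $\tilde g(x,\cdot)$.

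### C. Proof of Theorem 1

*Part a).* Test the Lagrangian on the single-tap filters $Q=\tau e^{in\theta}$, with $\tau$ real and $0\le n\le h+1$. Setting $\eta_{h+1}=0$, we get

$$G(x)\ \ge\ \log\big|1-|\tau|\big|+\lambda\big(P-\tau^2\langle S_w\rangle\big)+\tau\eta_n .\tag{10}$$

If $\lambda=0$, take $n=h+1$ and let $\tau\to\infty$. This gives $G(x)=+\infty=-g(x)$. Together with (9), it proves $G=-g$.

Next fix $\varepsilon\in(0,\frac12]$ with $\varepsilon^2\langle S_w\rangle\le P/2$. Taking $\tau=\pm\varepsilon$ in (10) gives

$$G(x)\ \ge\ -\log2+\frac{\lambda P}2+\varepsilon\max_{0\le n\le h}|\eta_n| .$$

So the sublevel sets of $G$ in $\{\lambda\ge0\}$ are bounded. They are also closed, because $G$ is a supremum of affine functions. Hence $G$ attains its minimum. The minimum is finite by (9), so every minimizer has $\lambda>0$.

*Part b).* The functions $s$ and $f$ are linear in $x$. The map $(s,\nu)\mapsto\log(s-\nu)$ is concave, and the quadratic-over-linear map $(f,\nu)\mapsto|f|^2/\nu$ is convex. Thus $\tilde g$ is jointly concave, and (5) is a convex problem. Its value and its solutions are given by (9) and the uniqueness of the maximizer $\nu_x$.

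*Part c).* Let $x$ minimize $G$, and put $d=c(Q_x)$. For small $\delta>0$, the point $y=x-\delta d$ still has positive first coordinate. By (9),

$$L(Q_y,x)\ \le\ G(x)\ \le\ G(y)\ =\ L(Q_y,y)\ =\ L(Q_y,x)-\delta\,d'c(Q_y).$$

All these terms are finite, so $d'c(Q_y)\le0$. Letting $\delta\to0$ and using Lemma 1 gives $d'd\le0$. Therefore $c(Q_x)=0$. This means that $Q_x$ is feasible for (1), has power exactly $P$, and satisfies

$$R(Q_x)=L(Q_x,x)=G(x)=\mu_h .$$

Every feasible $Q$ has $x'c(Q)\ge0$, so $R(Q)\le L(Q,x)\le G(x)=\mu_h$. Equality forces $Q$ to maximize $L(\cdot,x)$, that is, $Q=Q_x$ a.e. Hence $C_{fb}(h)=\mu_h$, and the bounded filter $Q_x$ is the unique optimizer. ∎

## IV. Examples

Two examples explain the form of the statement. Neither is needed for the proof.

**Example 1** (*flat noise*). Let $S_w\equiv1$ and $\beta=\sqrt{1+P}$. A feasible $Q$ has $\langle|1+Q|^2\rangle=1+\langle|Q|^2\rangle\le\beta^2$, so $R(Q)\le\log\beta$ by Jensen's inequality. Consider the familiar Schalkwijk–Kailath filters

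$$1+Q=\frac{1+\beta e^{-ik\theta}}{1+\beta^{-1}e^{-ik\theta}},\qquad k=1,2,\dots$$

Each $Q$ is strictly causal and has $|1+Q|\equiv\beta$, so it has power $P$ and is optimal. Thus the level-set condition cannot simply be dropped from part c).

**Example 2** (*the optimal $\nu$ need not be smooth*). Let $h=0$ and $S_w=|1+\alpha e^{-i\theta}|^2$ with $0<\alpha<1$. At a dual optimum, $f=2\lambda S_w+\eta_0$ is real and $Z=f/\nu_x$ has mean one, so $f$ is positive somewhere. If $f\ge0$ everywhere, then

$$R(Q_x)=\langle\log Z\rangle\le\langle Z-1\rangle=0=R(0).$$

The zero filter would then be optimal, contrary to part c). So $f$ changes sign at a point of $(0,\pi)$, and its derivative there is nonzero. By (7), $|f|=\nu_x/\sqrt{s-\nu_x}$. Since $|f|$ has a corner at that point, $\nu_x$ is not differentiable there.

The maximum in (5) may therefore fail to be attained if $\nu$ is required to be infinitely differentiable. The supremum, however, is unchanged whenever $S_w$ is smooth and satisfies Assumption 1. To see this, fix $x$ with $\lambda>0$ and replace $r^2$ by $r^2+\varepsilon$ in the formula for $\nu_x$. This gives smooth functions $\nu^\varepsilon$ with $\nu_x<\nu^\varepsilon<s$, and they converge uniformly to $\nu_x$ as $\varepsilon\downarrow0$. We have $r^2/\nu^\varepsilon\le r^2/\nu_x$ a.e., and $s-\nu_x$ is continuous and positive. Hence $\liminf_{\varepsilon\downarrow0}\tilde g(x,\nu^\varepsilon)\ge g(x)$, while $\tilde g(x,\nu^\varepsilon)\le g(x)$ by (9).

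## V. Conclusion

We proved the Li–Elia duality theorem for positive power and any positive continuous noise spectrum with null level sets, which includes their rational non-flat case. Identity (8) gives the dual function, its convex reformulation and the formula for the filter at once. Non-flatness serves only to make that filter well defined and continuous in the multipliers. At a dual optimum, this continuity forces the constraints to hold, which closes the duality gap.
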